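# The Jensen Effect in a Functional Single Index Model: A Root-$n$ Test for Its Sign and Minimax Rates for Its Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether environmental variability helps or harms a species is decided by the Jensen effect $J$, the mean response minus the response to the mean environment. We study $J$ in a functional single index model whose link $g$ is either convex or concave. We show that its sign can be determined as soon as $|J|$ exceeds a constant multiple of $n^{-1/2}$, although neither the index nor the curvature can be estimated at that rate. The test is valid in finite samples for arbitrary covariates, and it attains this rate under an overlap condition. It uses no second derivative, no smoothness of the coefficient function and no starting value. We then find the minimax rate for the size of $J$. Up to logarithms it is $\inf_h\{\omega(h)+(nh^D)^{-1/2}\}$, where $\omega$ bounds the second difference of $g$ at the mean and $D\in[1,2]$ depends on the covariance spectrum. One estimator attains all of these rates. In the exponent, the unknown index costs nothing for covariates as regular as Brownian motion, and at most one extra dimension in general.

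## 1 Introduction

### 1.1 Ecological Motivation

Let $X\in L^2[0,1]$ be a climate history with mean $\mu$, and let $Y$ be the growth of a plant. Ye and Hooker (2018) consider the model
$$Y=g(U)+\varepsilon,\qquad U=\langle X-\mu,\beta\rangle=\int_0^1\{X(t)-\mu(t)\}\beta(t)\,dt,$$
with $g$ and $\beta$ unknown. They ask whether the plant would do better in a constant, average climate. The answer is the sign of
$$J=\mathrm E\,g(U)-g(0).$$
Convex links have $J\ge0$ and concave links have $J\le0$, so they estimate $g''$. They find that this estimate depends heavily on the starting value of a nonconvex search, and they call for another approach.

We take the dichotomy between convex and concave as given and study $J$ directly. The difficulty is that $g(0)$ is the value of a regression function at one point of an infinite-dimensional space, and the direction in which that function varies is unknown. We prove two results.

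*The sign is a parametric problem.* For every $\delta\in(0,1)$ there is a statistic with
$$|\tilde J-J|\le\delta|J|+Cn^{-1/2}$$
with high probability (Theorems 3 and 4). It is computed from convex quadratic programs whose number does not depend on $n$.

*The size is a problem of dimension between one and two.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance of $X$, and put
$$\omega_g(h)=|g(h)+g(-h)-2g(0)|,\qquad d(h)=\sum_j\min(1,\lambda_j/h^2).$$
Up to logarithms, one estimator has error
$$\inf_{0<h\le1}\{\omega_g(h)+\Delta_n(h)\},\qquad \Delta_n(h)=\sqrt{\frac{h^{-1}+d(h)}{n}},\tag{1}$$
for every link and every spectrum (Theorem 5). Under polynomial eigenvalue decay this is minimax over each class $\{\omega_g\le\omega\}$, even if $X$ is a known Gaussian process (Theorem 6). For example, when $\lambda_j\asymp j^{-a}$ the rates are as follows.

| Link | $a\ge2$ | $1<a<2$ | Worst spectrum |
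|---|---|---|---|
| Affine near the mean | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\omega_g(h)\le h^2$, as when $\lvert g''\rvert\le1$ | $n^{-2/5}$ | $n^{-a/(2a+1)}$ | $n^{-1/3}$ |
| Lipschitz only | $n^{-1/3}$ | $n^{-a/(2a+2)}$ | $n^{-1/4}$ |

### 1.2 Previous Results

#### 1.2.1 Single Index Model

When the index is observed, Cai, Low and Xia (2013) determine how accurately a convex function can be located at a point, function by function. Sen and Meyer (2017) use convex and concave fits to test linearity.

For an unknown index of fixed dimension, root-$n$ estimators of $\beta$ are given by Härdle, Hall and Ichimura (1993) and, for convex links, by Kuchibhotla, Patra and Sen (2023). In pointwise estimation the unknown direction then costs only a logarithm (Lepski and Serdyukova, 2014; Serdyukova, 2026). Sawaya, Uematsu and Imaizumi (2024) obtain logarithmic rates for a monotone link with Gaussian covariates of dimension proportional to $n$.

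#### 1.2.2 Functional Single Index Model

Chen, Hall and Müller (2011) prove polynomial prediction rates. Ma (2016) and Huang and Wang (2022) give rates for $\beta$ and $g$ under smoothness conditions.

Ye and Hooker (2018) state a root-$n$ rate for the index and deduce a rate for $g''$. We do not use these statements, which cannot hold uniformly. Prediction is slower than root-$n$ already for a linear link (Cai and Yuan, 2012). A Lipschitz $g''$ has minimax rate $n^{-1/7}$ even when the index is observed (Stone, 1980, 1982).

The closest work is Ye, Hooker and Ellner (2019, 2020). They name the Jensen effect and propose tests for it, calibrated by linearization and assessed by simulation. We know of no earlier separation rate or minimax rate for $J$ in the functional model.

Several of our tools are borrowed. The weights are balancing weights in the sense of Zubizarreta (2015) and Athey, Imbens and Wager (2018). Pairwise comparison of candidates through a common refinement follows Goldenshluger and Lepski (2009). Random projections were used for functional regression tests by Cuesta-Albertos et al. (2019). The lower bound uses the moment matching of Lepski, Nemirovski and Spokoiny (1999) and the second moment method (Ingster and Suslina, 2003).

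## 2 Estimation Procedure

Write $x_i=X_i-\bar X$ and $\ell=\log n$. The constants $L$ and $B$ bound the Lipschitz constant of $g$ and the norm of $\beta$.

**Balanced contrasts.** Fix a cap $K\ge1$. For $S\subset\{1,\dots,n\}$ define
$$\rho(S)^2=\min_w\Big\{\sum_iw_i^2+\Big\|\sum_iw_ix_i\Big\|^2\Big\},\qquad T(S)=\bar Y-\sum_iw_iY_i.\tag{2}$$
The minimum is over probability vectors supported on $S$ with $w_i\le K/n$, and $T(S)$ uses the unique minimizer. If no such vector exists, put $\rho(S)=\infty$ and $T(S)=0$. Thus $T(S)$ compares the whole sample with a subsample reweighted to have nearly the same mean climate.

**Random directions.** Fix an orthonormal basis $(e_j)$. Let $W(x)=\sum_j\xi_j\langle x,e_j\rangle$, where the $\xi_j$ are independent standard normal variables, independent of the data. We call $V=\sigma W$ a *direction of scale $\sigma$*. To simulate its values on the sample, draw a centered normal vector with covariance $\sigma^2\langle x_i,x_k\rangle$.

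**The sign.** Choose $\delta\in(0,1)$, a level $\alpha\in(0,1/5)$, a cap $K$, and a lower bound $s\in(0,1]$ on the mean absolute deviation of the index. Put
$$\eta=\frac{\delta s}8,\qquad \sigma=\frac{\eta\sqrt\delta}{2K},\qquad M=\big\lceil2e^{B^2/(2\sigma^2)}\log(2/\alpha)\big\rceil .$$
Draw independent directions $V_1,\dots,V_M$ of scale $\sigma$ and form the slabs
$$S_j=\{i:|V_j(x_i)|\le\eta,\ \|x_i\|^2\le K\}.$$
Define
$$\tilde J=\max_j\min_kT(S_j\cap S_k),\qquad r=\Big(LB+\sqrt{2\log(4M/\alpha)}\Big)\max_{j,k}\rho(S_j\cap S_k).\tag{3}$$
Declare $g$ convex if $\tilde J>r$ and concave if $\tilde J<-r$. Otherwise make no declaration.

**The size.** Here we use two independent samples of size $n$, each centered at its own mean. Let $\mathcal D$ be the set of powers of $2$ in $[1/n,1]$, and let $\sigma_0$ be its element in $(\ell^{-5}/2,\ell^{-5}]$.

1. For every $\sigma\in\mathcal D$, draw a batch $\mathcal V_\sigma$ of $\lceil\exp(\ell^2/\sigma^2)\rceil$ independent directions of scale $\sigma$.

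2. On the first sample, do the following for every $V_0\in\mathcal V_{\sigma_0}$, all $\sigma,\eta\in\mathcal D$ and both signs $\varsigma=\pm1$. Put $m=\lceil1/(\eta\ell)\rceil$ and $q=\lceil n\eta/\ell\rceil$. Call $V\in\mathcal V_\sigma$ *admissible* if $\max_i|V(x_i)-V_0(x_i)|\le\ell^{-3}$ and each bin
$$I_j=\{i:j\eta\le V(x_i)<(j+1)\eta\},\qquad m\le j\le2m+1,$$
has at least $q$ points. For $V'\in\mathcal V_\sigma$, let $Y_j^+$ and $Y_j^-$ be the mean responses of the $q$ points of $I_j$ with the largest and with the smallest values of $V'(x_i)$. Ties are broken by index. Put
$$Q(V,V')=\frac\varsigma m\sum_{j=m}^{2m-1}(Y_j^+-Y_{j+2}^-).$$
If some $V$ is admissible, choose one that minimizes $\max_{V'}Q(V,V')$ and add $(V,\eta)$ to a list $\mathcal L$.

3. On the second sample, apply (3) with $\delta=1/2$. If there is no declaration, put $\hat J=0$. Otherwise let $\varsigma=1$ for convex and $\varsigma=-1$ for concave. For $(V,\eta)\in\mathcal L$, compute (2) for $S=\{i:|V(x_i)|\le\eta\}$, now with cap $K=n$. Put
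$$\hat J=\varsigma\max_S\{\varsigma T(S)-z\rho(S)\}_+,\qquad z=LB+\sqrt{2\log\{n(|\mathcal L|+1)\}},\tag{4}$$
where an empty maximum is zero.

Step 2 looks for a direction along which no other direction can exhibit a violation of monotonicity. In Step 3, once the sign is known, Jensen's inequality biases every $T(S)$ the same way. Wrong entries in the list therefore do no harm.

## 3 Assumptions

A *projection* is an $L^2$ limit of variables $\langle X-\mu,b\rangle$. It is *standard* if it has variance one.

1. Given all the covariates, the errors are independent and $\mathrm E\,e^{t\varepsilon_i}\le e^{t^2/2}$ for all real $t$.
2. The link is convex or concave on $\mathbb R$ and is $L$-Lipschitz. Also $\|\beta\|\le B$. Here $L,B\ge1$.
3. The pairs $(X_i,Y_i)$ are independent and identically distributed, with $\mathrm E\|X\|^2\le1$ and $\operatorname{Var}U=1$.
4. For some $\kappa\in(0,1)$ and each $k\le3$, the joint law of any $k$ uncorrelated standard projections is at least $\kappa$ times Lebesgue measure on $[-\kappa,\kappa]^k$.
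5. Every standard projection $Z$ satisfies $\mathrm P(|Z|>t)\le\kappa^{-1}e^{-\kappa t}$.

The constants $L,B,\kappa$ are known, but the law of $X$ is not. Rescaling $\beta$ and adjusting $g$ leaves $J$ unchanged, so $\operatorname{Var}U=1$ only fixes the unit in which $B$ and $L$ are measured.

Assumptions 4 and 5 hold with an absolute constant when the finite-dimensional linear images of $X$ are log-concave, as they are for every Gaussian process. Indeed, an isotropic log-concave law in dimension at most three has density bounded below near the origin and has exponential tails, with absolute constants (Lovász and Vempala, 2007). Both assumptions persist, with a smaller $\kappa$, if the law is multiplied by any density that is bounded above and below and preserves the mean. So $\mathrm E(X\mid U)$ need not be linear or even continuous.

Some condition like Assumption 4 is needed. If $X$ is uniform on the unit circle of a plane, with coordinates $(c_1,c_2)$, then $c_1^2=1-c_2^2$. A convex and a concave link then generate the same data.

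Under Assumption 3 and for almost every $\xi$, the series defining $W(X-\mu)$ converges both almost surely and in $L^2$. Hence $V^\circ=V(X-\mu)$ is a projection. As a function of $\xi$, its variance has the law of $\sigma^2\sum_j\lambda_j\xi_j^2$.

## 4 Convergence Rates

The letters $c$ and $C$ denote positive constants that do not depend on $n$. In the upper bounds, all constants and limits are uniform over the models satisfying the stated assumptions. The sample Jensen effect is
$$J_n=\frac1n\sum_ig(U_i)-g(\bar U).$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and $g$ is convex. Let $\gamma$ be a subgradient of $g$ at $u_0$, and put $\phi(u)=g(u)-g(u_0)-\gamma(u-u_0)\ge0$.*

*(a) If $S$ is chosen without using the responses of this sample and $\rho(S)<\infty$, then with conditional probability at least $1-2e^{-t^2/2}$,*
$$\Big|T(S)-\frac1n\sum_i\phi(U_i)+\sum_iw_i\phi(U_i)\Big|\le(LB+t)\rho(S).$$

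*(b) If $u_0=\bar U$, then $n^{-1}\sum_i\phi(U_i)=J_n$. If also $n^{-1}\sum_i|U_i-\bar U|\ge s$, then*
$$\phi(\bar U+v)\le2|v|J_n/s\qquad\text{for }|v|\le s/2.$$

*Proof.* (a) The expression inside the absolute value equals
$$-\gamma\Big\langle\sum_iw_ix_i,\beta\Big\rangle+\sum_i(n^{-1}-w_i)\varepsilon_i.$$
The first term has modulus at most $LB\rho(S)$. The second is sub-Gaussian, and $\sum_i(n^{-1}-w_i)^2\le\sum_iw_i^2\le\rho(S)^2$.

(b) The first statement is immediate. Let $b=n^{-1}\sum_i(U_i-\bar U)_+\ge s/2$. By Jensen's inequality,
$$\phi(\bar U+b)\le\frac1n\sum_i\phi\big(\bar U+(U_i-\bar U)_+\big)\le J_n.$$
Convexity gives $\phi(\bar U+v)\le vJ_n/b$ for $0\le v\le b$. Negative $v$ is symmetric. ∎

**Lemma 2.** *Suppose that Assumption 3 holds. Let $R,t\ge1$, and let $E\subset\{\|x-\mu\|\le R\}$ be a fixed set with*
$$\mathrm P\{X\in E,\ \langle X-\mu,b\rangle\le0\}\ge\pi\quad\text{for every }b.$$
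*If $K\ge2/\pi$, then with probability at least $1-4/(n\pi)-2/t^2$, every $S\supset\{i:X_i\in E\}$ has $\rho(S)\le4tR/\sqrt{n\pi}$.*

*Proof.* Consider the vectors $\mathrm E[f(X)(X-\mu)]$ with $0\le f\le1_E/\pi$ and $\mathrm Ef(X)=1$. They form a convex, weakly compact set. If it missed the origin, some $b$ would have positive inner product with all of them. Taking $f$ proportional to the indicator of $E\cap\{\langle x-\mu,b\rangle\le0\}$ contradicts this. So some such $f$ has $\mathrm E[f(X)(X-\mu)]=0$.

We have $\mathrm Ef(X)^2\le1/\pi$. By Chebyshev's inequality, with the stated probability,
$$\frac1n\sum_if(X_i)\ge\frac12,\qquad\Big\|\frac1n\sum_if(X_i)(X_i-\mu)\Big\|\le\frac{tR}{\sqrt{n\pi}},\qquad\|\bar X-\mu\|\le\frac t{\sqrt n}.$$
Take $w_i\propto f(X_i)$. Then $w_i\le2/(n\pi)$ and $\|\sum_iw_ix_i\|\le3tR/\sqrt{n\pi}$, which proves the bound. ∎

### 4.1 Convergence Rate for the Sign

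The first theorem makes no assumption on how the covariates were generated. In particular, the climate histories may overlap in time.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and condition on any covariates with $n^{-1}\sum_i|U_i-\bar U|\ge s$. For every $n$, with probability at least $1-\alpha$,*
$$|\tilde J-J_n|\le\delta|J_n|+r.\tag{5}$$
*On this event a declaration of convexity implies $J_n>0$, and a declaration of concavity implies $J_n<0$.*

*Proof.* Let $\phi_i=\phi(U_i)$, with $\phi$ as in Lemma 1 for $u_0=\bar U$. If $g$ is concave, apply that lemma to $-g$ and $-Y$. In both cases $\sum_i\phi_i=n|J_n|$.

Call a direction $V$ *good* if
$$\sum_{i:\|x_i\|^2\le K}\phi_i\,1\{|V(x_i)-\langle x_i,\beta\rangle|>\eta\}\le\frac{\delta}{2K}\,n|J_n|.$$
Consider first the same event with the term $\langle x_i,\beta\rangle$ deleted. Each indicator then has mean at most $\sigma^2K/\eta^2=\delta/(4K)$. By Markov's inequality this event has probability at least $1/2$, and it is symmetric in $\xi$. By (A1) of Appendix A, $V$ is good with probability at least $\frac12e^{-B^2/(2\sigma^2)}$. Hence some $V_{j^*}$ is good, except with probability $\alpha/2$.

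Let $w$ be any probability vector on $S_{j^*}$ with $w_i\le K/n$. A point of $S_{j^*}$ either is counted by the indicator above or has $|U_i-\bar U|\le2\eta$. In the second case $\phi_i\le\delta|J_n|/2$ by Lemma 1(b). Therefore
$$\sum_iw_i\phi_i\le\frac\delta2|J_n|+\frac Kn\cdot\frac\delta{2K}\,n|J_n|=\delta|J_n|.$$

We may assume $r<\infty$. Apply Lemma 1(a) to the $M$ sets $S_{j^*}\cap S_k$. Except with probability $\alpha/2$, every $T(S_{j^*}\cap S_k)$ is within $\delta|J_n|+r$ of $J_n$. Now (5) follows from
$$\min_kT(S_{j^*}\cap S_k)\le\tilde J\le\max_jT(S_j\cap S_{j^*}).$$
Finally, if $J_n\le0$ then (5) gives $\tilde J\le r$, and if $J_n\ge0$ it gives $\tilde J\ge-r$. ∎

**Theorem 4.** *Suppose that Assumptions 1–4 hold. Take $s=\kappa^3/2$ and a sufficiently large constant $K=K(B,\kappa,\delta,\alpha)$. For large $n$, with probability at least $1-4\alpha$, (5) holds and*
$$r\le Cn^{-1/2},\qquad|\tilde J-J|\le\delta|J|+Cn^{-1/2}.$$
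*On this event the correct shape is declared whenever $|J|>2C(1-\delta)^{-1}n^{-1/2}$.*

*Proof.* By (A2), except with probability $\alpha$,
$$\max_j\operatorname{sd}(V_j^\circ)\le\sigma\big(1+\sqrt{2\log(M/\alpha)}\big)\le B'.$$
By the definition of $M$ and because $\sigma\le1$, the constant $B'$ depends only on $B$ and $\alpha$. In particular it does not depend on $K$. Condition on such directions.

Put $\vartheta=\min\{\kappa,\eta/(2B')\}$ and take $K\ge6/(\kappa\vartheta^3)$. Let
$$E_{jk}=\{|V_j^\circ|\le\eta/2,\ |V_k^\circ|\le\eta/2,\ \|X-\mu\|\le\sqrt K/2\}.$$
Given $b$, express $V_j^\circ$, $V_k^\circ$ and $\langle X-\mu,b\rangle$ through at most three uncorrelated standard projections. In these coordinates the ball of radius $\vartheta$ satisfies the first two constraints, and at least half of it has $\langle X-\mu,b\rangle\le0$. Assumption 4 and Markov's inequality give
$$\mathrm P\{E_{jk},\ \langle X-\mu,b\rangle\le0\}\ge\kappa\vartheta^3-4/K\ge2/K.$$

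The number $M$ is fixed. So, with probability tending to one, every $V_j^\circ$ has sample mean at most $\eta/2$ in modulus, and $\|\bar X-\mu\|\le\sqrt K/2$. Then $S_j\cap S_k$ contains all the points in $E_{jk}$. Lemma 2 with $\pi=2/K$ and $t^2=2M^2/\alpha$ gives $r\le Cn^{-1/2}$, except with probability $\alpha+o(1)$.

Assumption 4 gives $\mathrm E|U|\ge\kappa^3$, so the condition of Theorem 3 holds with probability tending to one. Finally $\mathrm E(J_n-J)^2\le4L^2/n$, so $|J_n-J|\le Cn^{-1/2}$ except with probability $\alpha/2$. Combining these events with (5) proves the theorem. ∎

The rate is optimal. With Gaussian covariates and errors, the links $\pm cn^{-1/2}(|u|-1)_+$ have opposite Jensen effects of order $n^{-1/2}$. The Kullback–Leibler divergence between the two samples is at most $2c^2$.

### 4.2 Main Theorem

**Theorem 5.** *Suppose that Assumptions 1–5 hold, and run (3) with the constants of Theorem 4. For large $n$, with probability at least $1-5\alpha$,*
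$$|\hat J-J|\le(\log n)^{12}\inf_{0<h\le1}\{\omega_g(h)+\Delta_n(h)\}.$$

*Proof.* Work on the event of Theorem 4. If there is no declaration, then $|\hat J-J|=|J|\le Cn^{-1/2}$ and we are done. Otherwise the declaration is correct. By symmetry we may assume that $g$ is convex and $\varsigma=1$.

Let $h_0$ solve $\Delta_n(h_0)=h_0$. Since $\omega_g(h_0)\le2Lh_0$ and $\Delta_n$ decreases, restricting the infimum to $h\ge h_0$ costs at most a factor $2L+1$. Fix a minimizer $h\in[h_0,1]$, so that $\Delta_n(h)\le h$ and $h\ge n^{-1/3}$. Choose $\eta\in\mathcal D$ with $h\ell^{-4}/2<\eta\le h\ell^{-4}$.

Put $a=1/(2\ell)$. Replacing $(g,\beta)$ by $(g(-\,\cdot),-\beta)$ if necessary, assume that the one-sided derivatives satisfy
$$A:=g'_+(a)\ge-g'_-(-a).\tag{6}$$
Then $A\ge0$ and $g$ is $A$-Lipschitz on $[-a,a]$.

By Lemma 8 in Appendix B, with probability tending to one, $\mathcal L$ contains a pair $(V,\eta)$ with $\operatorname{sd}(V^\circ-U)\le C\ell^{-3}$ and the following property. In the regression $U=c_VV^\circ+\tau Z$, with $Z$ standard and uncorrelated with $V^\circ$,
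$$\tau\le16\eta/\kappa\qquad\text{or}\qquad A\tau\le C\ell^8\Delta_n(h).\tag{7}$$
Here $0<c_V\le2$ and $0\le\tau\le C\ell^{-3}$, and the term $\tau Z$ is absent if $\tau=0$. Condition on the first sample and the batches, and let $S^*$ be the corresponding slab in the second sample. Each probabilistic statement below holds with probability tending to one.

Take $\phi$ as in Lemma 1 with $u_0=0$, and put $J'=n^{-1}\sum_i\phi(U_i)$. Since $\mathrm E\phi(U)=J$, we have $|J'-J|\le\ell n^{-1/2}$. Apply Lemma 1(a) to every nonempty slab in (4). As $\phi\ge0$, we obtain
$$J'-\max_{i\in S^*}\phi(U_i)-2z\rho(S^*)\le\hat J\le J'.\tag{8}$$
It remains to bound the two subtracted terms.

*Bias.* The sample mean of $V^\circ$ is at most $\eta/2$ in modulus, and $\max_i|Z_i|\le C\ell$ by Assumption 5. So for $i\in S^*$,
$$|U_i|\le3\eta+C\ell\tau\le a.$$
If $\tau\le16\eta/\kappa$, then $|U_i|\le h$. Hence $\phi(U_i)\le\phi(h)+\phi(-h)=\omega_g(h)$. Otherwise the second case of (7) holds, and
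$$\phi(U_i)\le2A|U_i|\le C\ell A\tau\le C\ell^9\Delta_n(h).$$

*Noise.* Expand $X-\mu$ in its principal components. Assumption 5 and Minkowski's inequality give $(\mathrm E\|X-\mu\|^{2k})^{1/k}\le Ck^2$. Taking $k=\lceil\ell\rceil$ gives $\mathrm P(\|X-\mu\|>\ell^2)\le1/n$.

For any $b$, apply Assumption 4 to a centered rectangle in the span of $V^\circ$ and $\langle X-\mu,b\rangle$. Since $\operatorname{sd}(V^\circ)\le2$, this gives
$$\mathrm P\{|V^\circ|\le\eta/2,\ \langle X-\mu,b\rangle\le0\}\ge\kappa^2\eta/4.$$
So Lemma 2 applies with $\pi=\kappa^2\eta/8$, $R=\ell^2$ and $t=\ell$. It yields $\rho(S^*)\le C\ell^5(nh)^{-1/2}$. Also $\log(|\mathcal L|+1)\le C\ell^{12}$, so $z\le C\ell^6$.

Substitution in (8) gives $|\hat J-J|\le\omega_g(h)+C\ell^{11}\Delta_n(h)$. ∎

We always have $d(h)\le h^{-2}$. The argument of Lemma 1(b), applied to the law of $U$, gives $\omega_g(h)\le C|J|h$ for $h\le\kappa^3/2$. So for every spectrum the error is at most
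$$C(\log n)^{12}\big(n^{-1/2}+|J|^{1/2}n^{-1/4}\big).$$
Smaller effects are therefore estimated more accurately.

### 4.3 Lower Bound

Let $\omega:[0,1]\to[0,\infty)$ be convex with $\omega(t)\le2Lt$. Every $\omega_g$ has these properties. For $D\in[1,2]$ put
$$\psi_n(\omega,D)=\inf_{0<h\le1}\{\omega(h)+(nh^D)^{-1/2}\}.$$
If $\lambda_j\le Cj^{-2/D}$, then $d(h)\le Ch^{-D}$, and (1) is at most $C\psi_n(\omega_g,D)$. For $D=2$ this eigenvalue condition is automatic. The next theorem gives the matching lower bound.

**Theorem 6.** *Let the errors be standard normal. Let $X$ be a fixed centered Gaussian process with $\mathrm E\|X\|^2\le1$, $\lambda_1\ge2/B^2$ and $\lambda_j\ge cj^{-2/D}\log^{-2}(2j)$. For large $n$, every $\omega$ as above and every estimator $\check J$,*
$$\sup\ \mathrm P\big\{|\check J-J|\ge(\log n)^{-9}\psi_n(\omega,D)\big\}\ge\frac13.$$
*The supremum is over $(g,\beta)$ satisfying Assumptions 2 and 3, with $g$ convex and $\omega_g\le\omega$ on $[0,1]$.*

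*Proof.* Suppose first that $\omega(h)\le(nh^D)^{-1/2}$ at $h=\ell^{-8}$. Then $\psi_n\le2\ell^8n^{-1/2}$. Take the first standardized principal score as the index, and compare the links $0$ and $\frac12n^{-1/2}(|u|-1)_+$. Both have $\omega_g=0$ on $[0,1]$. Their Jensen effects differ by $cn^{-1/2}$, and the total variation distance between the samples is at most $1/4$. This proves the claim in this case.

Otherwise some $h<\ell^{-8}$ has $\omega(h)=(nh^D)^{-1/2}$. Then $\psi_n\le2\omega(h)$ and $h^{-D}\le4L^2nh^2$. Put
$$A=\ell^{-8}\omega(h)/h,\qquad\tau=h\ell^2,\qquad p=\lfloor(h\ell^4)^{-D}\rfloor.$$
Direct substitution gives
$$\ell^4/2\le p\le h^{-D}\le Cnh^2,\qquad nA^2\tau^2/p\le2\ell^{-4},\qquad\lambda_{p+1}\ge c\tau^2\ell^2.\tag{9}$$

*Step 1: two links.* Take the measures of (A4) with $q=\lceil\ell\rceil$, and push them forward by
$$t\mapsto\{4h^2+(4qht/c_1)^2\}^{1/2}.$$
This map exceeds $4qht/c_1$ by an amount in $[0,2h]$. We obtain probability measures $\nu_0,\nu_1$ on $[2h,H]$, with $H\le Ch\ell$. Their even moments agree through order $2q$, and their means differ by at least $2h$. Define the convex functions
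$$g_k(u)=A\int\max(|u|,t)\,\nu_k(dt),\qquad k=0,1.$$
Both are constant on $[-2h,2h]$ and equal $A|u|$ outside $[-H,H]$.

*Step 2: a random index.* Let $Z$ be the first standardized principal score and $\zeta\in\mathbb R^p$ the next $p$ standardized scores. Draw $\theta\sim N(0,\tau^2I_p/p)$. Under hypothesis $k$, let
$$Y_i=g_k(Z_i+\zeta_i^\top\theta)+\varepsilon_i.$$
The event $\|\theta\|\le2\tau$ has probability tending to one. On it, the model belongs to the stated class, as we now check.

By (9), the coefficient function has squared norm at most $\lambda_1^{-1}+o(1)\le B^2$. Standardizing the index reduces this norm and replaces $g_k(u)$ by $g_k(bu)$, with $1\le b\le2$. The new link has Lipschitz constant at most $2A\le L$. Its second difference at $t$ is at most $4At\,1\{t>h\}$. This is at most $\omega(t)$, because $\omega(t)/t$ is nondecreasing.

On the same event,
$$J=A\sqrt{2/\pi}-A\int t\,\nu_k(dt)+O\{A(H^2+\tau^2)\}.$$
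The remainder is $o(Ah)$. So the values of $J$ under the two hypotheses are separated by $Ah\ge\ell^{-8}\psi_n/2$. It now suffices to show that the two marginal laws of the data have total variation distance $o(1)$.

*Step 3: observations far from the center.* Call $i$ *outer* if $|Z_i|>\tau\ell$, and *inner* otherwise. With probability tending to one, $\max_i|\zeta_i^\top\theta|\le\tau\ell/2$. At a cost of $o(1)$ in total variation, we may therefore replace the mean of every outer response by
$$A\operatorname{sgn}(Z_i)(Z_i+\zeta_i^\top\theta).$$
The outer data now follow one Gaussian linear model, the same under both hypotheses.

By (9), (A3) and standard binomial and chi-square bounds, with probability tending to one,
$$\Big\|\sum_{i}\zeta_i\zeta_i^\top\Big\|\le4n,\qquad\Big\|\sum_{i\text{ inner}}\zeta_i\zeta_i^\top\Big\|\le Cn\tau\ell,\qquad\min_i\|\zeta_i\|^2\ge p/2.$$
Condition on such covariates and on the outer responses. Under both hypotheses, $\theta$ has the same conditional law $N(\hat\theta,\Gamma)$, where
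$$\Gamma^{-1}=p\tau^{-2}I+A^2\sum_{i\text{ outer}}\zeta_i\zeta_i^\top.$$
By (9), the eigenvalues of $\Gamma$ lie in $[\tau^2/(2p),\tau^2/p]$.

*Step 4: observations near the center.* Write $\theta=\hat\theta+\Gamma^{1/2}\xi$ with $\xi$ standard normal. Let $F_k(\xi)$ be the vector of means of the inner responses. Its Lipschitz constant $\Lambda$ satisfies
$$\Lambda^2\le CA^2n\tau\ell\cdot\tau^2/p\le Ch/\ell.$$
Since $p\le h^{-2}$, we have $\Lambda^4p\to0$. By Lemma 9, the conditional law of the inner responses is within $o(1)$ of $N(\mathrm EF_k,I)$ in total variation.

It remains to compare the two mean vectors. Since $\max(|u|,t)=(|u+t|+|u-t|)/2$, each coordinate of $\mathrm EF_k$ has the form
$$A\int\frac{G(u+t)+G(u-t)}2\,\nu_k(dt),\qquad G(u)=\mathrm E|u+vN|.$$
Here $N$ is standard normal, and $u$ and $v\ge\tau/2$ do not depend on $k$. The function $G''$ is twice a normal density, so Fourier inversion gives $|G^{(2q)}|\le2(2q)!\,v^{1-2q}$.

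By Taylor's theorem, the integrand is an even polynomial in $t$ of degree below $2q$, plus a remainder of modulus at most
$$2H(H/v)^{2q-1}\le(C/\ell)^{2q-1}\le1/n.$$
The polynomial has the same integral under $\nu_0$ and $\nu_1$. Hence $\|\mathrm EF_1-\mathrm EF_0\|^2\le C/n$, and the two laws are within $o(1)$ of each other. ∎

For any Gaussian design, $\psi_n(\omega,1)$ is a lower bound up to constants even when $\beta$ is known. To see this, let $\omega(h)=(nh)^{-1/2}$ and $A=c\,\omega(h)/h$, and compare $A\max(|u|,h)$ with $A\max(|u|,2h)$. For small $h$, the samples have divergence at most $Cc^2$ and the Jensen effects differ by at least $Ah/2$. If there is no small solution $h$, use the first pair of links in the proof. So up to logarithms, the unknown index costs nothing when $\lambda_j\le Cj^{-2}$.

## 5 Practical Implementation

The test (3) uses the covariates only through their Gram matrix. It solves at most $M^2$ strictly convex quadratic programs, so there are no local minima and no starting values. Its threshold $r$ is computed from the data. Poor overlap increases $r$ and reduces power, but does not invalidate Theorem 3.

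The constants were chosen to keep the proofs short. Although $M$ does not grow with $n$, it is very large. The estimator (4) takes exponential time and serves to identify the optimal rate. We make no claim about the numerical performance of either procedure.

## 6 Conclusion

For a link that is convex or concave, the question that motivated curvature estimation can be answered at the parametric rate without estimating the curvature. Convexity bounds the bias of a coarse slab by a fraction of the Jensen effect itself. The index therefore needs to be located only to a fixed accuracy.

Once the sign is known, every balanced contrast gives a one-sided bound on $J$. The best of these bounds attains (1), which Theorem 6 shows to be optimal under polynomial eigenvalue decay, up to logarithms. The exact logarithmic factors remain open, as does the existence of a polynomial-time estimator attaining (1).

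## Appendix A: Standard Inequalities

**(A1)** Let $\xi$ be a sequence of independent standard normal variables, $b\in\ell^2$, and $E=-E$ a measurable set. Then
$$\mathrm P(\xi-b\in E)\ge e^{-\|b\|^2/2}\,\mathrm P(\xi\in E).$$
Indeed, by the Cameron–Martin formula the left side equals $e^{-\|b\|^2/2}\mathrm E[1_E(\xi)\cosh\langle\xi,b\rangle]$.

**(A2)** If $f$ is a $\Lambda$-Lipschitz function of a standard normal vector, then $\mathrm Ee^{f-\mathrm Ef}\le e^{\Lambda^2/2}$. In particular, if $\sum_j\lambda_j\le1$, then
$$\mathrm P\Big\{\Big(\sum_j\lambda_j\xi_j^2\Big)^{1/2}>1+t\Big\}\le e^{-t^2/2}.$$

**(A3)** An $m\times p$ matrix of independent standard normal entries has operator norm at most $\sqrt m+\sqrt p+t$, except with probability $e^{-t^2/2}$.

**(A4)** There is $c_1>0$ with the following property. For each $q\ge1$, there are two probability measures on $[0,1]$ whose even moments agree through order $2q$ and whose means differ by at least $c_1/q$. This is the dual form of Bernstein's theorem on polynomial approximation of $|t|$. See Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011, Lemma 1).

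## Appendix B: Lemmas for Theorems 5 and 6

**Lemma 7.** *Suppose that Assumptions 2 and 3 hold. Let $1/n\le t\le1$ and $\sigma\in\mathcal D$, with $\sigma^{-2}\ge d(t)$. With probability tending to one, $\mathcal V_\sigma$ contains a direction with $\operatorname{sd}(V^\circ-U)\le2t$.*

*Proof.* At most $d(t)$ eigenvalues exceed $t^2$, and each is at most one. The corresponding $\xi_j$ all satisfy $|\xi_j|\le t$ with probability at least $(t/3)^{d(t)}$. The other eigenvalues sum to at most $t^2d(t)$. By independence and Markov's inequality,
$$\mathrm P\Big\{\sum_j\lambda_j\xi_j^2\le3t^2d(t)\Big\}\ge\tfrac12(t/3)^{d(t)}.$$
This is a lower bound for $\mathrm P\{\operatorname{sd}(V^\circ)\le2t\}$. By (A1), each draw has $\operatorname{sd}(V^\circ-U)\le2t$ with probability at least $\exp(-C\ell/\sigma^2)$. The batch has at least $\exp(\ell^2/\sigma^2)$ independent draws. ∎

**Lemma 8.** *Suppose that Assumptions 1–5 hold and $g$ is convex. Take $h$, $\eta$, $a$ and $A$ as in the proof of Theorem 5, with (6) in force. With probability tending to one, $\mathcal L$ contains a pair $(V,\eta)$ that satisfies $\operatorname{sd}(V^\circ-U)\le C\ell^{-3}$ and (7).*

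*Proof.* Put $t=\eta/\ell^2$, and let $\sigma$ be the largest element of $\mathcal D$ with $\sigma^{-2}\ge d(t)$. Since $d(t)\le(h/t)^2d(h)$,
$$\sigma^{-2}\le C\ell^{12}\{1+d(h)\}.\tag{10}$$
We have $1+d(h)\le\min(nh^2,2h^{-2})$, so $\{1+d(h)\}/(nh)\le2n^{-1/4}$. Hence $\log|\mathcal V_\sigma|=o(n\eta)$.

By Lemma 7 we may condition on batches that contain $V^*\in\mathcal V_\sigma$ and $V_0\in\mathcal V_{\sigma_0}$ with
$$\operatorname{sd}(V^{*\circ}-U)\le2\eta/\ell^2,\qquad\operatorname{sd}(V_0^\circ-U)\le2\ell^{-5}.$$
For the second direction we used $d(\sigma_0)\le\sigma_0^{-2}$. We study Step 2 of the procedure for $(V_0,\sigma,\eta)$ and $\varsigma=1$.

*The covariates.* With probability tending to one, the first sample has three properties.

(i) We have $|\bar U|\le\ell^{-3}$. For all $i$,
$$|V_0(x_i)-(U_i-\bar U)|\le\ell^{-3}/2,\qquad|V^*(x_i)-(U_i-\bar U)|\le\eta/2.$$

(ii) For each $V\in\mathcal V_\sigma$, the projection $V^\circ-U$ is at least $\frac\kappa2\operatorname{sd}(V^\circ-U)$ at some sample point, and at most $-\frac\kappa2\operatorname{sd}(V^\circ-U)$ at some sample point.

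(iii) For each $V\in\mathcal V_\sigma$ with $\operatorname{sd}(V^\circ-U)\le1/4$, write $U=c_VV^\circ+\tau Z$ as before. Every interval of length $\eta$ in $[-\kappa/2,\kappa/2]$ contains $V_i^\circ$ for at least $q$ points with $\tau Z_i\ge\kappa\tau/2$, and for at least $q$ points with $\tau Z_i\le-\kappa\tau/2$.

Property (i) follows from Assumption 5. For (ii), each of the two events has probability at least $\kappa^2/2$ per observation, and we take a union bound over $\mathcal V_\sigma$. For (iii) it suffices to treat a grid of intervals of length $\eta/2$. Each resulting event has probability at least $c\eta$ per observation by Assumption 4, while $q=o(n\eta)$. Chernoff's inequality gives failure probability $e^{-cn\eta}$, which allows a union bound over the grid and $\mathcal V_\sigma$.

Suppose now that $\max_i|V(x_i)-V_0(x_i)|\le\ell^{-3}$. By (i), the sample values of $V^\circ-U$ have range at most $4\ell^{-3}$. By (ii), it follows that $\operatorname{sd}(V^\circ-U)\le4\ell^{-3}/\kappa$ and that the sample mean of $V^\circ$ is at most $5\ell^{-3}$ in modulus. So (iii) applies to all the bins $I_j$ of $V$, and $V$ is admissible. Also, every point in these bins has
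$$U_i\ge\ell^{-1}-3\ell^{-3}\ge a.$$
In particular $V^*$ is admissible, by (i).

*The errors.* Each $Q(V,V')$ is a difference of two averages of $mq\ge n/\ell^2$ responses. By a union bound, with probability tending to one, all these statistics are within
$$\nu=\frac{6\ell^2}{\sigma\sqrt n}\le C\ell^8\Delta_n(h)$$
of their means given the covariates. The last inequality uses (10).

*Comparison.* By convexity,
$$g(u')-g(u)\ge A(u'-u)\ge0\qquad\text{for }u'\ge u\ge a.$$
For the direction $V^*$, (i) shows that every value of $U$ in $I_j$ is at most every value of $U$ in $I_{j+2}$. So $Q(V^*,V')\le\nu$ for all $V'$. The selected direction $V$ therefore has $Q(V,V^*)\le\nu$, and the conditional mean of $Q(V,V^*)$ is at most $2\nu$.

For this $V$, write the bin $I_j$ as $\{b_j\le V_i^\circ<b_j+\eta\}$. By (iii) and (i), its $q$ points with the largest $V^*(x_i)$ all satisfy
$$U_i\ge c_Vb_j+\kappa\tau/2-\eta.$$
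Likewise, the $q$ points of $I_{j+2}$ with the smallest $V^*(x_i)$ all satisfy
$$U_i\le c_V(b_j+3\eta)-\kappa\tau/2+\eta.$$
Since $c_V\le2$, the gap between the two groups is at least $\kappa\tau-8\eta$. If $\tau>16\eta/\kappa$, the conditional mean of $Q(V,V^*)$ is thus at least $A\kappa\tau/2$. Hence $A\tau\le4\nu/\kappa$, which proves (7). ∎

**Lemma 9.** *Let $F:\mathbb R^p\to\mathbb R^m$ be $\Lambda$-Lipschitz with $\Lambda^4\le1/2$. Let $\xi$ and $\varepsilon$ be independent standard normal vectors. The chi-square divergence of the law of $F(\xi)+\varepsilon$ from $N(\mathrm EF(\xi),I)$ is at most $e^{2\Lambda^4p}-1$.*

*Proof.* We may assume $\mathrm EF(\xi)=0$. Let $\xi'$ be an independent copy of $\xi$. Integrating the squared likelihood ratio and applying (A2) to $\xi'$ gives
$$1+\chi^2=\mathrm E\,e^{\langle F(\xi),F(\xi')\rangle}\le\mathrm E\,e^{\Lambda^2\|F(\xi)\|^2/2}.$$
By Jensen's inequality,
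$$\|F(\xi)\|^2\le\Lambda^2\,\mathrm E(\|\xi-\xi'\|^2\mid\xi)=\Lambda^2(\|\xi\|^2+p).$$
Therefore $1+\chi^2\le e^{\Lambda^4p/2}(1-\Lambda^4)^{-p/2}\le e^{2\Lambda^4p}$. ∎
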